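# Learning Unordered Tree Contraction Patterns over Any Alphabet in Fixed-Parameter Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree contraction pattern (TC-pattern) describes the unordered trees that can be contracted to it. Yoshimura and Shoudai showed how to find a minimally generalized TC-pattern for a set of trees when the alphabet is infinite and contractible vertices have degree at most $d$. The exponent of their running time grows with $d$. We solve the same problem over every alphabet, even a one-letter alphabet, in $O((2^d+N_{\min})N_{\min}N)$ time for all $d\ge2$. Here $N$ is the total size of the trees and $N_{\min}$ is the size of a smallest one. The time is polynomial for $d=O(\log N)$, and we show that this range cannot be enlarged unless FPT = W[1].

## 1 Introduction

Semistructured documents are often modeled by rooted trees in which the order of siblings has no meaning. A collection of such trees can be summarized by a pattern that explains all of them and whose language is minimal under inclusion. Finding such a pattern is the *minimal language problem*, the central step of inductive inference from positive data [2]. For ordered term trees, it is solvable in polynomial time already with two edge labels [12]. For unordered term trees, the algorithm in [11] assumes infinitely many labels.

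TC-patterns were introduced by Yoshimura and Shoudai [13]. A TC-pattern is an unordered tree in which some vertices, written $*$, are *contractible*: each of them stands for an arbitrary connected set of vertices. The main theorem of [13] assumes an infinite alphabet and a constant bound $d$ on the degree of contractible vertices. It solves the minimal language problem for a set $S$ in
$$O\big(N_{\min}^{d+1}N_{\max}^{\max\{d-1,1.5\}}\,|S|\,|\Sigma(S)|\big)$$
time, where $N_{\min}$ and $N_{\max}$ are the least and greatest sizes of a tree in $S$, and $\Sigma(S)$ is the set of labels in $S$. Okamoto and Shoudai [10] showed that asking for a solution of maximum size makes the problem NP-hard.

The algorithm of [13] refines contractible vertices until no further refinement explains $S$. Over a finite alphabet, this stopping rule does not guarantee minimality. For example, over $\{a,b\}$ let
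$$p=a\big(b(*),*(a),*(b)\big),\qquad q=a\big(a(*),b(a),b(b)\big),$$
and let $S$ consist of the two trees obtained from $q$ by writing $a$ or $b$ for $*$. Both trees have the size of $p$ and match $p$ in exactly one way, and each $*$ of $p$ receives different letters in the two matches. So $p$ cannot be refined. However, every tree has a leaf labeled $a$ or $b$, and therefore every tree that matches $q$ also matches $p$. The inclusion is proper, as $a(b(a),b(a),b(b))$ shows.

We replace refinement by a *linear* order on TC-patterns. We prove that the greatest pattern explaining $S$ has a minimal language over every alphabet, and that this pattern can be built vertex by vertex without backtracking.

We first show that the minimal language problem is intractable when $d$ grows faster than the logarithm of the input size (Theorem 1). Next we give a matching algorithm that also finds the places where a pattern can be extended (Lemma 2 and Theorem 2). Finally we construct the order (Theorem 3) and obtain the main result (Theorem 4). It removes the assumption on the alphabet from the theorem of [13]. For every fixed $d\ge2$, it also lowers the running time to $O(N_{\min}^2N_{\max}|S|)$.

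## 2 Preliminaries

Let $\Sigma$ be a nonempty finite or countable alphabet, and fix a letter $a\in\Sigma$. Trees are finite, rooted, unordered and vertex-labeled by $\Sigma$, and isomorphic trees are identified. We write $|T|$ for the number of vertices of $T$ and $\mathrm{ht}(T)$ for its height, which is $0$ for a single vertex. The *subtree* $T[u]$ consists of $u$ and all its descendants. Two vertices are *incomparable* if their subtrees are disjoint. We put $[n]=\{1,\dots,n\}$. Running times refer to a unit-cost RAM that tests labels for equality in constant time.

**Definition 1 ([13]).** A *TC-pattern* is a tree $t$ with a set of *contractible* vertices. Its other vertices are called *constant*. A tree $T$ *matches* $t$ if $V(T)$ has a partition into nonempty connected sets $W(v)$, $v\in V(t)$, such that

1. the root of $T$ lies in the set of the root of $t$,
2. for $v\ne v'$, an edge joins $W(v)$ and $W(v')$ if and only if $v$ and $v'$ are adjacent, and
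3. for constant $v$, the set $W(v)$ is a single vertex with the label of $v$.

The set of trees matching $t$ is denoted by $L(t)$.

Labels of contractible vertices play no role, so we label these vertices by $*\notin\Sigma$. We write $t=\sigma(t_1,\dots,t_k)$ if the root has label $\sigma\in\Sigma\cup\{*\}$ and the subpatterns at its children are $t_1,\dots,t_k$. These are the *branches* of $t$, and the same terms are used for trees.

The *head* of a contractible vertex is $*$. The head of any other vertex, in a pattern or a tree, is the pair $(\sigma,k)$ of its label and its number of children. We write $\mathrm{hd}(t)$ for the head of the root.

**Lemma 1.** *Let $t=\sigma(t_1,\dots,t_k)$.*

1. *If $\sigma\in\Sigma$, then $T\in L(t)$ if and only if the root of $T$ has head $(\sigma,k)$ and its children can be numbered $u_1,\dots,u_k$ so that $T[u_i]\in L(t_i)$ for all $i$.*
2. *If $\sigma=*$, then $T\in L(t)$ if and only if $T$ has pairwise incomparable non-root vertices $u_1,\dots,u_k$ with $T[u_i]\in L(t_i)$ for all $i$.*

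*Proof.* Deleting from $T$ the set assigned to the root of $t$ leaves $k$ subtrees, which match $t_1,\dots,t_k$. Conversely, given $u_1,\dots,u_k$, assign to the root of $t$ all vertices outside the subtrees $T[u_i]$. ∎

In particular, $T\in L(t)$ implies $|T|\ge|t|$ and $\mathrm{ht}(T)\ge\mathrm{ht}(t)$. Moreover, for each constant vertex of $t$ at depth $j$, the tree $T$ has a vertex with the same head at depth at least $j$.

If $\Sigma=\{a\}$, a leaf with a contractible parent can be switched between $*$ and $a$ without changing the language, because every subtree contains a leaf. We call a pattern *reduced* if $|\Sigma|\ge2$, or if no contractible leaf has a contractible parent.

For $d\in\{2,3,\dots\}\cup\{\infty\}$, let $\mathcal P_d$ be the class of TC-patterns whose contractible vertices have degree at most $d$. (A smaller bound would forbid a contractible vertex to have both a parent and a child. We do not treat that case.) Every pattern in $\mathcal P_d$ has the same language as a reduced pattern in $\mathcal P_d$.

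**MINIMAL LANGUAGE PROBLEM (MINL)**

**Instance:** A nonempty finite set $S$ of trees and a bound $d$.

**Problem:** Find $t\in\mathcal P_d$ with $S\subseteq L(t)$ such that no $t'\in\mathcal P_d$ satisfies $S\subseteq L(t')\subsetneq L(t)$.

Throughout, $N=\sum_{T\in S}|T|$. We begin with a limit on what any algorithm can achieve.

**Theorem 1.** *The following hold for every alphabet, even when $|S|\le3$.*

1. *MINL with $d=\infty$ is NP-hard.*
2. *Let $\omega$ be computable, nondecreasing and unbounded. If MINL is solvable in polynomial time on the instances with $d\le\omega(N)\log N$, then* FPT = W[1].

*Proof.* We reduce from SET COVER. As in hardness proofs for tree inclusion [1, 7], some branches of a pattern will block unwanted parts of a tree. Let $C_1,\dots,C_m$ have union $[n]$, and let $k\le n$ be the number of sets allowed. By repeating sets, assume $m=2^\mu$ with $\mu\ge1$.

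*Construction.* The following trees are labeled by $a$ throughout. Let $P_j$ be the path with $j$ vertices, rooted at one end, and put
$$E_x=a(P_x,P_{2n+1-x})\quad(x\in[n]),\qquad G_i=a\big(P_{2n+1},(E_x)_{x\in C_i}\big)\quad(i\in[m]).$$
The $E_x$ are pairwise non-isomorphic and of equal size. Each $G_i$ has height $2n+1$.

A *selector* is the complete binary tree of height $\mu$ with its leaves replaced by $G_1,\dots,G_m$. Let $T$ have $k$ selectors as branches, and call the $km$ copies of the $G_i$ in $T$ *gadgets*.

Let $B_j$ be the complete binary tree of height $j$ with each leaf replaced by $P_{2n+2}$. Let $A$ have as branches $E_1,\dots,E_n$ and $k$ copies of each of $B_0,\dots,B_{\mu-1}$. Let $t$ be $A$ with all vertices made contractible. We keep the names $E_x$ and $B_j$ for the branches of $t$. Then $t\in\mathcal P_{d_0}$ for $d_0=\max\{3,n+k\mu\}$.

*Claim: $T\in L(t)$ if and only if at most $k$ sets cover $[n]$.* Given a cover, choose one gadget in each selector so that all sets of the cover are represented. In each selector, the subtrees hanging off the path to the chosen gadget match $B_0,\dots,B_{\mu-1}$. Every $E_x$ occurs in a chosen gadget. Hence $T\in L(t)$.

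Conversely, take disjoint subtrees of $T$ that match the branches of $t$. Every subtree of height at least $2n+1$ contains a whole gadget, so a subtree matching $B_j$ contains at least $2^j$ gadgets. The copies of the $B_j$ therefore occupy at least $k(m-1)$ gadgets, and at most $k$ gadgets remain free. Let $T[u_x]$ be the subtree used for $E_x$.

- Suppose $u_x$ is a non-root vertex of a gadget $G_i$. Then this gadget is free. Since $T[u_x]$ has at least two leaves, it is some $E_y$ with $y\in C_i$. Equality of sizes forces $y=x$. We select $C_i$ for this gadget.
- Otherwise $T[u_x]$ contains a whole gadget. This gadget is free and is disjoint from all other $T[u_y]$. We select for it any set containing $x$.

At most $k$ sets are selected, and they cover $[n]$. This proves the claim.

*The sample.* Obtain $A'$ from $A$ by attaching $|A|$ new leaves to every vertex and, if $|\Sigma|\ge2$, relabeling all vertices with a letter other than $a$. Then $A,A'\in L(t)$. Let $p$ be any solution of MINL for $S=\{A,A',T\}$ and any $d\ge d_0$.

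The head of a constant vertex of $p$ must occur in both $A$ and $A'$. So $p$ has no constant vertex if $|\Sigma|\ge2$. If $|\Sigma|=1$, its constant vertices are leaves with contractible parents. In either case we may assume, without changing $|p|$ or $L(p)$, that all vertices of $p$ are contractible.

Since $A\in L(p)$, the pattern $p$ is a contraction of $t$, and so $L(t)\subseteq L(p)$. If $T\in L(t)$, minimality gives $L(p)=L(t)$, and comparing smallest trees gives $|p|=|t|$. Conversely, $|p|=|t|$ implies $p=t$ and hence $T\in L(t)$. Thus $|p|$ decides the SET COVER instance, which proves (1).

*Proof of (2).* We encode CLIQUE over a logarithmic universe, as is done in [8, Sect. 12.1]. Consider a graph with $\nu$ vertices, named by strings of $\beta=\lceil\log\nu\rceil$ bits, and a clique size $\ell$ with $2\le\ell\le\nu$.

The universe contains $k=\ell+\binom\ell2$ *tokens*, one for each $i\in[\ell]$ and one for each pair $\{i,j\}$. It also contains the elements $(i,j,s,e)$ for $i\ne j$, $s\in[\beta]$ and $e\in\{0,1\}$. There are two kinds of sets.

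- For each $i$ and each vertex $y$: the token $i$ and all $(i,j,s,1-y_s)$.
- For each $i<j$ and each ordered pair $(y,z)$ of adjacent vertices: the token $\{i,j\}$ and all $(i,j,s,y_s)$ and $(j,i,s,z_s)$.

If some element lies in no set, we reject. A cover by $k$ sets uses exactly one set per token. Such a choice covers the remaining elements exactly when the chosen edges agree with the chosen vertices in every bit. Hence a cover exists if and only if there is an $\ell$-clique.

The resulting sample is built in polynomial time. It satisfies $N\ge\nu$ and $d_0\le c\ell^2\log\nu$ for an absolute constant $c$. If $\omega(\nu)\ge c\ell^2$, the assumed algorithm applies with $d=d_0$. Otherwise $\nu$ is bounded by a computable function of $\ell$, and we use exhaustive search. So CLIQUE, which is W[1]-complete [5], is fixed-parameter tractable. ∎

## 3 A Fixed-Parameter Pattern Matching Algorithm

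We regard $S$ as a forest with vertex set $V$ and write $S[u]$ for the subtree at $u\in V$. For a pattern $p$, let $\mathrm{Occ}(p)=\{u\in V\mid S[u]\in L(p)\}$. We say that $p$ *meets* a set $F\subseteq V$ if $F\cap\mathrm{Occ}(p)$ contains a vertex of every tree of $S$. Thus $S\subseteq L(p)$ if and only if $p$ meets the set of roots.

For a head $\tau$ and patterns $p_1,\dots,p_r$, we define a pattern $\tau\langle p_1,\dots,p_r\rangle$ and the *placements* of $p_1,\dots,p_r$ under a vertex $u$.

- If $\tau=*$, the pattern is $*(p_1,\dots,p_r)$. A placement is a tuple of pairwise incomparable proper descendants $u_i\in\mathrm{Occ}(p_i)$ of $u$.
- If $\tau=(\sigma,k)$ and $r\le k$, the pattern is $\sigma(p_1,\dots,p_r,*,\dots,*)$ with $k$ branches. A placement requires $u$ to have head $\tau$, and is a tuple of distinct children $u_i\in\mathrm{Occ}(p_i)$ of $u$.

By Lemma 1, a placement under $u$ exists if and only if $u\in\mathrm{Occ}(\tau\langle p_1,\dots,p_r\rangle)$.

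The set $\mathrm{Vac}(F,\tau;p_1,\dots,p_r)$ of *vacant* vertices consists of all $w$ such that $p_1,\dots,p_r,*$ have a placement $(u_1,\dots,u_r,w)$ under some $u\in F$. For $\tau=(\sigma,k)$ we use it only when $r<k$. By definition, for every pattern $p$,
$$\tau\langle p_1,\dots,p_r,p\rangle\text{ meets }F\iff p\text{ meets }\mathrm{Vac}(F,\tau;p_1,\dots,p_r).\tag{1}$$

**Lemma 2.** *Fix $F$ and $\tau$, and let $\mathrm{Occ}(p_1),\mathrm{Occ}(p_2),\dots$ be supplied one at a time. After $r\ge0$ of them have been supplied, $\mathrm{Occ}(\tau\langle p_1,\dots,p_r\rangle)$ and $\mathrm{Vac}(F,\tau;p_1,\dots,p_r)$ can be computed in additional time $O((k+1)N)$ if $\tau=(\sigma,k)$, and $O((r+1)2^rN)$ if $\tau=*$.*

*Proof.* Let $\tau=(\sigma,k)$. The case $k=0$ is trivial, so let $k\ge1$. For each vertex $u$ with head $\tau$, consider the bipartite graph joining $i\in[r]$ to the children of $u$ in $\mathrm{Occ}(p_i)$. We maintain a matching that covers $[r]$, using one search for an augmenting path per round. If the search fails, we discard $u$.

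A child is missed by some matching covering $[r]$ if and only if an alternating path, possibly of length zero, leads to it from a currently unmatched child. So one more search finds the vacant children of $u\in F$. Each search takes $O(k^2)$ time, and at most $N/k$ vertices have head $\tau$.

Now let $\tau=*$. For families $\mathcal X,\mathcal Y$ of subsets of $[r]$, put
$$\mathcal X\otimes\mathcal Y=\{I\cup J\mid I\in\mathcal X,\ J\in\mathcal Y\}.$$
An empty product is $\{\emptyset\}$. One product takes $O((r+1)2^r)$ time: multiply the subset-sum transforms of the two indicator functions and apply Möbius inversion [3].

Say that $I\subseteq[r]$ *fits* in a vertex set if that set contains pairwise incomparable vertices $u_i\in\mathrm{Occ}(p_i)$, $i\in I$. Let $\mathcal A(u)$ be the family of sets that fit in $S[u]$, and $\mathcal B(u)$ the family of those that fit in $S[u]-u$. These families are closed under taking subsets, so overlapping unions do no harm, and
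$$\mathcal B(u)=\bigotimes_{v\text{ child of }u}\mathcal A(v),\qquad \mathcal A(u)=\mathcal B(u)\cup\{\{i\}\mid u\in\mathrm{Occ}(p_i)\}.$$

Let $\mathcal C(w)$ be the family of all $I$ such that, for some proper ancestor $u\in F$ of $w$, the set $I$ fits in the vertices of $S[u]$ that are incomparable with $w$. For a root, this family is empty. If $w$ has parent $v$, a vertex incomparable with $w$ is either incomparable with $v$ or lies in the subtree of a sibling of $w$. Therefore
$$\mathcal C(w)=\mathcal C'(v)\otimes\bigotimes_{w'\text{ sibling of }w}\mathcal A(w'),$$
where $\mathcal C'(v)=\mathcal C(v)\cup\{\emptyset\}$ if $v\in F$, and $\mathcal C'(v)=\mathcal C(v)$ otherwise.

Using prefix and suffix products along each list of children, we obtain all these families with $O(N)$ products. The required sets are $\{u\mid[r]\in\mathcal B(u)\}$ and $\{w\mid[r]\in\mathcal C(w)\}$. ∎

The recurrence for $\mathcal A$ and $\mathcal B$ is the subset dynamic program of Kilpeläinen and Mannila [7] for unordered tree inclusion, and a similar one is used in [13]. For tree inclusion, the dependence $2^d$ was obtained by Akutsu et al. [1]. The vacant vertices are the additional information needed for learning.

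**Theorem 2.** *Whether a tree with $N$ vertices matches a pattern $t\in\mathcal P_d$ with $n$ vertices can be decided in $O((2^d+\sqrt n)\,nN)$ time.*

*Proof.* Compute $\mathrm{Occ}(t[v])$ bottom-up. Let $v$ have $k$ children. If $v$ is contractible, Lemma 2 takes $O((k+1)2^kN)$ time in total. If $v$ is constant and $k\ge1$, we solve at most $N/k$ perfect matching problems, each in $O(k^{2.5})$ time [6]. A leaf takes $O(N)$ time. Summing over $v$ gives the bound. ∎

## 4 A Fixed-Parameter Algorithm for the Minimal Language Problem

### 4.1 A Linear Order on TC-patterns

Fix any linear order on heads in which $*$ is least. If $t$ has height $h\ge1$, its *foot* $\mathrm{ft}(t)$ is the greatest head of a non-leaf vertex at depth $h-1$. A single vertex has foot $*$. The *signature* of $t$ is $(\mathrm{ht}(t),\mathrm{ft}(t),\mathrm{hd}(t))$, and signatures are compared lexicographically.

**Definition 2.** We write $q\prec p$ if either

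1. the signature of $q$ is smaller than that of $p$, or
2. the signatures are equal, and the list of branches of $q$ is lexicographically smaller than that of $p$.

Both lists are sorted in nonincreasing order with respect to $\prec$, and a proper prefix counts as smaller.

By induction on the height, $\prec$ is a linear order on TC-patterns. Its least element is $*$. The comparison of branches is the multiset ordering of Dershowitz and Manna [4], familiar from termination proofs for term rewriting.

If $t_1$ is the greatest branch of $t$, then
$$(\mathrm{ht}(t),\mathrm{ft}(t))=\begin{cases}(1,\mathrm{hd}(t))&\text{if }|t_1|=1,\\(\mathrm{ht}(t_1)+1,\mathrm{ft}(t_1))&\text{otherwise.}\end{cases}\tag{2}$$

**Lemma 3.** *If $\mathrm{hd}(q)=\mathrm{hd}(p)$ and the sorted list of branches of $q$ is lexicographically smaller than that of $p$, then $q\prec p$.*

*Proof.* For a fixed head, (2) shows that the pair $(\mathrm{ht},\mathrm{ft})$ is a nondecreasing function of the first entry of the list. It is least for the empty list. So the signature of $q$ is at most that of $p$. ∎

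Given $q\prec p$, we want to construct a tree in $L(q)\setminus L(p)$. Fresh labels are not available. Instead we keep the tree so low that none of its proper subtrees can match $p$. To cover the one-letter alphabet as well, we measure height in half steps.

The *level* of a pattern is
$$\mathrm{lv}(t)=\begin{cases}2\,\mathrm{ht}(t)-1&\text{if }|t|\ge2\text{ and }\mathrm{ft}(t)=*,\\2\,\mathrm{ht}(t)&\text{otherwise.}\end{cases}$$
Then $q\preceq p$ implies $\mathrm{lv}(q)\le\mathrm{lv}(p)$. By (2), each branch of $t$ is a single vertex or has level at most $\mathrm{lv}(t)-2$.

Fix an integer $M\ge1$, and call a vertex of a tree *wide* if it has more than $M$ children. For $h\ge0$ we define two sets of trees.

- $\mathcal U_{2h}$ consists of the trees of height at most $h$.
- $\mathcal U_{2h+1}$ consists of the trees of height at most $h+1$ in which every non-leaf vertex at depth $h$ is wide.

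Let $\hat t$ be the tree obtained from $t$ by attaching $M$ new leaves to each contractible non-leaf vertex, and labeling all new vertices and all contractible vertices by $a$.

**Lemma 4.**

1. *$\mathcal U_\lambda\subseteq\mathcal U_{\lambda+1}$. For $\lambda\ge2$, a tree lies in $\mathcal U_\lambda$ if and only if all its branches lie in $\mathcal U_{\lambda-2}$. Every proper subtree of a tree in $\mathcal U_\lambda$ is a single vertex or lies in $\mathcal U_{\lambda-2}$. In particular, $\mathcal U_\lambda$ is closed under taking subtrees.*
2. *$\hat t\in L(t)\cap\mathcal U_{\mathrm{lv}(t)}$ and $\mathrm{ht}(\hat t)=\mathrm{ht}(t)$.*
3. *If $|p|\le M$ and $0\le\lambda<\mathrm{lv}(p)$, then $L(p)\cap\mathcal U_\lambda=\emptyset$.*

*Proof.* Statements 1 and 2 follow directly from the definitions. For 3, let $h=\mathrm{ht}(p)$. If $\lambda\le2h-2$, all trees in $\mathcal U_\lambda$ have height less than $h$. Otherwise $\lambda=2h-1$ and $\mathrm{ft}(p)=(\sigma,k)$ with $1\le k\le M$. Every tree in $L(p)$ has a vertex with this head at depth at least $h-1$. In a tree of $\mathcal U_{2h-1}$, every vertex at such a depth is a leaf or is wide. ∎

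Let $\#_p(T)$ be the number of vertices $u$ of $T$ with $T[u]\in L(p)$.

**Lemma 5.** *Let $q\prec p$, where $q$ is reduced and $|p|\le M$. Suppose that $|p|\ge2$ or $|\Sigma|\ge2$. Then some $T\in L(q)\cap\mathcal U_{\mathrm{lv}(q)+1}$ has $\#_p(T)=0$. If $|p|=1$, then $T$ can be taken to be a single vertex.*

*Proof.* We use induction on $|p|$. If $|p|=1$, then $p$ is a letter, $q$ is $*$ or another letter, and $|\Sigma|\ge2$. So $L(q)$ contains a single vertex whose label differs from $p$.

Let $|p|\ge2$ and $\lambda=\mathrm{lv}(q)$, so that $\lambda\le\mathrm{lv}(p)$. By Lemma 4(1) and (3), no proper subtree of a tree in $\mathcal U_{\lambda+1}$ matches $p$. It therefore suffices to find $T\in L(q)\cap\mathcal U_{\lambda+1}$ with $T\notin L(p)$.

**Case 1: the signatures differ.** Take $T=\hat q$, and consider the first component in which the signatures differ.

- If it is the height, then $T$ is too low to match $p$.
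- If it is the foot, let $h$ be the common height. Then $\mathrm{ft}(p)=(\sigma,k)$ with $1\le k\le M$. Every non-leaf vertex of $T$ at depth at least $h-1$ is wide or has head at most $\mathrm{ft}(q)$. None of them has head $\mathrm{ft}(p)$, so $T\notin L(p)$.
- If it is the head, then $\mathrm{hd}(p)=(\sigma,k)$ with $k\le M$. The root of $T$ is wide or has head $\mathrm{hd}(q)$, so again $T\notin L(p)$.

**Case 2: the signatures are equal.** Then $\lambda=\mathrm{lv}(p)\ge1$. Let $q_1\succeq\dots\succeq q_l$ and $p_1\succeq\dots\succeq p_k$ be the branches of $q$ and $p$. There is $r\le\min\{k,l+1\}$ such that
$$q_j=p_j\quad(j<r),\qquad q_j\prec p_r\quad(r\le j\le l).$$
We will choose trees $T_j\in L(q_j)\cap\mathcal U_{\lambda-1}$. These sets are nonempty, since they contain $\hat q_j$. We then put $T=\sigma(T_1,\dots,T_l)$, where $\sigma$ is the label of the root of $q$ if this root is constant, and $\sigma=a$ otherwise. Any such choice gives $T\in L(q)\cap\mathcal U_{\lambda+1}$.

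*Case 2a: $|\Sigma|=1$, $|p_r|=1$ and $r\le l$.* Here $p_r=a$ and $q_r=\dots=q_l=*$. Since $q$ is reduced, its root is constant. Hence the root of $p$ is constant and $\lambda\ge2$. Take $T_j=\hat q_j$ for $j<r$. For $j\ge r$, let $T_j$ be a root with $M+1$ leaf children, which lies in $\mathcal U_1\subseteq\mathcal U_{\lambda-1}$.

The leaf children of the root of $T$ correspond to the indices $j<r$ with $|p_j|=1$. Each such $p_j$ equals $a$, because $p_j\succeq p_r$. Counting $p_r$ as well, $p$ has more branches equal to $a$ than the root of $T$ has leaf children. By Lemma 1(1), $T\notin L(p)$.

*Case 2b: otherwise.* Write $\#$ for $\#_{p_r}$. For $r\le j\le l$, the induction hypothesis gives $T_j\in L(q_j)$ with $\#(T_j)=0$. This tree lies in $\mathcal U_{\lambda-1}$. Indeed, it is a single vertex if $|p_r|=1$, and otherwise
$$\mathrm{lv}(q_j)+1\le\mathrm{lv}(p_r)+1\le\lambda-1.$$
For $j<r$, choose $T_j\in L(p_j)\cap\mathcal U_{\lambda-1}$ with $\#(T_j)$ as small as possible, and call this minimum $m_j$. Then exactly $\sum_{j<r}m_j$ non-root vertices $u$ of $T$ satisfy $T[u]\in L(p_r)$.

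Suppose that $T\in L(p)$. By either part of Lemma 1, there are pairwise incomparable non-root vertices $u_1,\dots,u_r$ with $T[u_i]\in L(p_i)$. Each $T[u_i]$ is a subtree of some $T_j$, so it lies in $\mathcal U_{\lambda-1}$. Hence $\#(T[u_i])\ge m_i$ for $i<r$. Also $\#(T[u_r])\ge1$. These subtrees are disjoint, so at least $1+\sum_{i<r}m_i$ non-root vertices $u$ satisfy $T[u]\in L(p_r)$. This is a contradiction. ∎

**Theorem 3.** *Over every alphabet, if $q$ is reduced and $L(q)\subseteq L(p)$, then $q\succeq p$. Consequently, the greatest pattern $p\in\mathcal P_d$ with $S\subseteq L(p)$ is a solution of MINL.*

*Proof.* Suppose that $q\prec p$. If $|p|=|\Sigma|=1$, then $q=*$ and $p=a$, so $L(q)\not\subseteq L(p)$. In all other cases, Lemma 5 with $M=|p|$ gives the same conclusion.

A tree $T$ matches only finitely many patterns, since they have at most $|T|$ vertices and use only letters of $T$. Every tree matches $*$. So the greatest $p\in\mathcal P_d$ with $S\subseteq L(p)$ exists. Let $q\in\mathcal P_d$ satisfy $S\subseteq L(q)\subseteq L(p)$. We may assume that $q$ is reduced. Then $q\succeq p$, and hence $q=p$. ∎

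### 4.2 Computing the Greatest Pattern

A head is *common* in $X\subseteq V$ if every tree of $S$ has a vertex in $X$ with this head. Let $\mathrm{best}(X)$ be the greatest head common in $X$, or $*$ if there is none.

For $c\in\{d-1,d\}$, let $\mathcal Q_c$ consist of the patterns in $\mathcal P_d$ whose root is constant or has at most $c$ children. Thus $\mathcal Q_d=\mathcal P_d$. A pattern lies in $\mathcal Q_c$ if and only if its root satisfies this condition and all its branches lie in $\mathcal Q_{d-1}$.

The algorithm is given in Fig. 1. Its argument $F$ always contains a vertex of every tree.

---

**Algorithm** GREATEST$(F,c)$;

**Step 1:** (Root) Set $\tau=\mathrm{HEAD}(F)$ and $r=0$. Set $b=k$ if $\tau=(\sigma,k)$, and $b=c$ if $\tau=*$.

**Step 2:** (Branches) While $r<b$ and $F'=\mathrm{Vac}(F,\tau;p_1,\dots,p_r)$ contains a vertex of every tree, set $p_{r+1}=\mathrm{GREATEST}(F',d-1)$ and increase $r$ by one.

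**Step 3:** (Output) Return $\tau\langle p_1,\dots,p_r\rangle$, together with its set $\mathrm{Occ}$.

**Procedure** HEAD$(F)$;

1. Set $h=\min_{T\in S}\max_{u\in F\cap V(T)}\mathrm{ht}(T[u])$.
2. If $h\le1$, return $\mathrm{best}(\{u\in F\mid\mathrm{ht}(S[u])\ge h\})$.
3. Let $X$ be the set of non-leaf vertices that have an ancestor in $F$ at distance at least $h-1$. Set $\varphi=\mathrm{best}(X)$.
4. Let $z$ be the pattern $\varphi\langle*\rangle$ with a path of $h-2$ contractible vertices put above its root.
5. Return $\mathrm{best}(\{u\in F\mid u\text{ has a child in }\mathrm{Occ}(z)\})$.

---

**Fig. 1.** Algorithm GREATEST and its subroutine HEAD.

**Lemma 6.** *HEAD$(F)$ returns the head of the greatest pattern $g\in\mathcal Q_c$ that meets $F$.*

*Proof.* No pattern of height greater than $h$ meets $F$. The path of $h+1$ contractible vertices meets $F$, and it lies in $\mathcal Q_c$ because $d\ge2$. So $\mathrm{ht}(g)=h$.

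Let $h\le1$. Signatures of height $h$ are then ordered by their heads. A head $\tau\ne*$ belongs to a pattern of height $h$ that meets $F$ if and only if $\tau$ is common in the set of line 2. For the "if" direction, take $\tau\langle\,\rangle$. Hence line 2 is correct.

Let $h\ge2$. If a pattern of height $h$ meets $F$ and its foot is not $*$, then its foot is common in $X$. The pattern $*(z)\in\mathcal Q_c$ meets $F$ and has height $h$ and foot $\varphi$. So $\mathrm{ft}(g)=\varphi$.

By (2), the greatest branch $g_1$ of $g$ has height $h-1$ and foot $\varphi$. Every tree in $L(g_1)$ has a vertex at depth at least $h-2$ whose subtree matches $\varphi\langle*\rangle$, and for $h=2$ the root is such a vertex. Thus $L(g_1)\subseteq L(z)$. It follows that $\mathrm{hd}(g)$ is either $*$ or common in the set of line 5.

Conversely, if $\tau$ is common in that set, then $\tau\langle z\rangle\in\mathcal Q_c$ meets $F$ and has signature $(h,\varphi,\tau)$. Hence line 5 is correct. ∎

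**Lemma 7.** *GREATEST$(F,c)$ returns the greatest pattern $g\in\mathcal Q_c$ that meets $F$.*

*Proof.* We use induction on $|g|$. By Lemma 6, $\tau=\mathrm{hd}(g)$. Let $g_1\succeq\dots\succeq g_k$ be the branches of $g$, and suppose that $p_i=g_i$ for all $i\le r$.

Let $r<k$. Then $r<b$, and $\tau\langle g_1,\dots,g_{r+1}\rangle$ meets $F$ because its language contains $L(g)$. By (1), $g_{r+1}$ meets $F'$, so the loop continues. Let $p$ be the greatest pattern in $\mathcal Q_{d-1}$ that meets $F'$. By (1), the pattern $g'=\tau\langle g_1,\dots,g_r,p\rangle\in\mathcal Q_c$ meets $F$.

Suppose that $p\succ g_{r+1}$. Then $g$ and $g'$ have the same branches greater than $p$, with the same multiplicities, and $g'$ has one more branch equal to $p$. Lemma 3 gives $g'\succ g$, a contradiction. So $p=g_{r+1}$, and by induction the recursive call returns it.

Let $r=k$. If the loop continued, then $\tau=*$ and $k<c$. By (1), the pattern $*(g_1,\dots,g_k,*)\in\mathcal Q_c$ would meet $F$. By Lemma 3 it is greater than $g$, again a contradiction. So the loop stops and $g$ is returned. ∎

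**Theorem 4.** *For every alphabet and every $d\in\{2,3,\dots\}\cup\{\infty\}$, MINL is solved deterministically in*
$$O\big((2^{\delta}+D)\,N_{\min}\,N\big)$$
*time. Here $\delta\le d$ is the largest number of children of a contractible vertex of the output ($0$ if there is none). The number $D<N_{\min}$ is the minimum, over $T\in S$, of the largest number of children of a vertex of $T$.*

*Proof.* Call GREATEST$(F,d)$, where $F$ is the set of roots. By Lemma 7 and Theorem 3, the output $t$ is a solution.

Only heads that occur in a fixed smallest tree of $S$ can be common. We number these heads, and store at each vertex the number of its head, if it has one. This takes $O(N_{\min}N)$ time. We use an order on heads that extends this numbering. Then $\mathrm{best}(X)$ is found by counting in $O(N)$ time.

The set $X$ in HEAD is found by one top-down pass. The set $\mathrm{Occ}(\varphi\langle*\rangle)$ consists of all non-leaves if $\varphi=*$, and of all vertices with head $\varphi$ otherwise. For $h=2$ it equals $\mathrm{Occ}(z)$. For $h\ge3$, $\mathrm{Occ}(z)$ consists of the vertices that have a descendant in this set at distance at least $h-2$, and one bottom-up pass finds them. So HEAD takes $O(N)$ time.

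There is exactly one call of GREATEST for each vertex $v$ of $t$. Let $v$ have $k$ children. By Lemma 2, and apart from its recursive calls, this call takes

- $O((k+1)2^kN)$ time with $k\le\delta$, if $v$ is contractible;
- $O((k+1)^2N)$ time with $k\le D$, if $v$ is constant.

The sum of $k+1$ over all $v$ is less than $2|t|\le2N_{\min}$, and the bound follows. ∎

We now turn to inference from positive data [2, 9]. A learner for $\mathcal P_d$ reads an enumeration of $L(t)$ for an unknown $t\in\mathcal P_d$. It outputs a pattern in $\mathcal P_d$ after each example, and it must converge to a pattern with language $L(t)$. *Polynomial time inference* makes three further demands: every hypothesis explains all examples read so far, a hypothesis is changed only when an example contradicts it, and each update takes time polynomial in the total size of the examples read. The positive part of the next statement follows by Angluin's finite thickness argument [2].

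**Corollary 1.** *For every alphabet and every fixed integer $d\ge2$, the class $\{L(t)\mid t\in\mathcal P_d\}$ is polynomial time inductively inferable from positive data, with update time $O((2^d+N_{\min})N_{\min}N)$. For $d=\infty$, it is not polynomial time inferable over any alphabet unless* P = NP.

*Proof.* The learner keeps its hypothesis if the new example matches it, and otherwise solves MINL for all examples read so far. An example smaller than the hypothesis is recognized at once as not matching. So Theorems 2 and 4 give the update time.

Only finitely many patterns explain the first example, and an abandoned hypothesis never returns. Hence the learner converges to some $p$, and $L(t)\subseteq L(p)$. Since $p$ solves MINL for a subset of $L(t)$, the two languages are equal.

Conversely, give a finite set $S$ to any learner satisfying the demands above, and let $p$ be its hypothesis. Suppose that $S\subseteq L(q)\subsetneq L(p)$. If the input continues with an enumeration of $L(q)$, the learner never changes $p$, and so it fails on $L(q)$. Thus $p$ solves MINL, and Theorem 1(1) applies. ∎

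## 5 Conclusions

The learning theorem of Yoshimura and Shoudai has two assumptions. The first, an infinite alphabet, is unnecessary by Theorems 3 and 4. The second, a constant degree bound, can be relaxed to $d=O(\log N)$ for the minimal language problem. By Theorem 1, it cannot be relaxed further unless FPT = W[1]. We leave open whether the base $2$ in Theorem 4 can be lowered, and whether a similar order exists for unordered term trees.
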